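# BLIND DISCRETE DENOISING FOR CHANNELS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal discrete denoisers need no model of the clean signal, but they must be told the channel, and in general this knowledge is indispensable. We show that for burst noise it becomes unnecessary once the signal omits a single word. The noise is a finite-state hidden Markov process with symmetric errors in each state. Its number of states, transition matrix and error probabilities are unknown. The source is any stationary ergodic process that has a forbidden word, also unknown, and whose symbols are not pairwise independent and uniform. We construct one sequence of denoisers that, for every such source and almost every channel, attains the Bayes loss of an observer who knows both. From a single noisy sequence it recovers the channel at the optimal rate $n^{-1/2}$, with no mixing condition on the source. A corresponding guarantee holds for individual sequences. The results are proved for reversible state processes with positive spectrum, which include the bursty Gilbert–Elliott channels. They are then extended to non-reversible state processes under a stronger condition on the source.

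## 1. Introduction

The DUDE of [15] asymptotically attains the optimal denoising loss for every stationary source observed through a known invertible memoryless channel. Zhang and Weissman [16] obtained the same guarantee for known channels with memory, and found experimentally that ignoring the memory of burst noise is costly. Efficient implementations and a causal version appear in [9, 12]. All these schemes require the law of the noise. For burst noise, this means knowing the dynamics of a state process that is never observed.

Gemelos, Sigurjónsson and Weissman [7] showed that the requirement cannot simply be removed. Even for a binary symmetric channel, two source–channel pairs can have the same output law and call for different denoisers. Work on unknown channels has therefore changed the goal or added structure:

- The schemes of [7, 8] minimize the worst-case loss over the memoryless channels consistent with the data.
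- Hidden Markov methods [3] assume a parametric source.
- The scheme of [13] uses several noisy copies of the signal.
- The recent results of [4] attain the Bayes loss for identifiable families of i.i.d. signal–observation pairs.
- The iterative method of [1] is designed for memoryless channels and is supported by experiments.

In this work we keep the original goal, the Bayes loss for a nonparametric source, and attain it over an unknown channel with memory. Apart from a nondegeneracy condition, we assume only that *some word never occurs in the source*. The denoiser is told neither the word nor its length. The main step is an identifiability theorem: for each such source and almost every channel, no other regular channel explains the output by a source with a forbidden word. To our knowledge, neither this theorem nor a blind denoising guarantee of this kind was previously available, even for the two-state channel.

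Several ingredients have precedents. The final denoising step is the rule of [16]. Discarding channels whose inverse produces negative probabilities comes from [7, 8]; see also [15, Section 8-C]. Support constraints were used to identify linear filters in [5], and unknown noise with independent components is identified in [6]. Testing an enumerated list of closed hypotheses is a standard device [2]. Our identifiability proof is of a different kind. It compares many channels driven by the same source, and uses the Goursat–Kolchin–Ribet method [11, Section 1.8] to eliminate that source.

Subsection 2-A gives the setting, and Subsection 2-B derives the denoiser. Subsection 2-C states its optimality and reduces the proof to the identifiability theorem. Section 3 treats non-reversible state processes, and Section 4 records what remains open. The appendices contain the identifiability proofs.

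## 2. Denoising with an Unknown Channel

### 2-A. Problem Setting

Let $\mathcal A=\{0,\dots,M-1\}$ with $M\ge2$, and let $Z_i=X_i\oplus N_i$, where addition is modulo $M$ and the noise is independent of the signal. Fix a loss function $\Lambda:\mathcal A^2\to[0,\Lambda_{\max}]$. The loss of a denoiser $\hat X^n$ is
$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X_i(z^n)\big).$$

The noise is driven by a stationary Markov chain $\{S_i\}$ on $\{1,\dots,C\}$, $C\ge2$, with transition matrix $P$ and stationary row vector $\pi$. Given the states, the $N_i$ are independent, with
$$\Pr(N_i=z\mid S_i=c)=a_c\mathbf 1_{\{z=0\}}+\frac{1-a_c}{M},\qquad 1>a_1>\dots>a_C>0. \tag{1}$$
For $M=2$, state $c$ is a binary symmetric channel with crossover probability $(1-a_c)/2$. We call $\theta=(P,a)$ the *channel*, and write $D=\operatorname{diag}(a)$.

A *model* is a connected graph $\mathcal G$ on $\{1,\dots,C\}$. Let $\Theta_{\mathcal G}$ be the set of channels for which $P$ is reversible, has positive eigenvalues, and has its nonzero off-diagonal entries exactly on the edges of $\mathcal G$. The eigenvalue condition expresses burstiness. It holds whenever all $P(c,c)>1/2$, and it implies that all $P(c,c)>0$.

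As coordinates we use $\pi_1,\dots,\pi_{C-1}$, the edge flows $\pi_cP(c,c')$, and $a$. Then $\Theta_{\mathcal G}$ is a bounded open set, and "almost every" refers to Lebesgue measure on it. The denoiser knows only that $\theta$ lies in the disjoint union $\Theta$ of all the $\Theta_{\mathcal G}$, over all $C\ge 2$.

A finite word is *forbidden* by a stationary law $\mu$ if it has probability zero. Our assumption on the source is:

**Assumption 1.** *(a) Some word is forbidden by $\mu$. (b) For some $d\ge1$, the pair $(X_0,X_d)$ is not uniformly distributed on $\mathcal A^2$.*

Part (a) cannot be deleted, as the following adaptation of the example in [7] shows. Take $M=2$, Hamming loss, and all $a_c>1/2$. The all-zero source through $(P,a/2)$ has the same output law as the i.i.d. Bernoulli$(1/4)$ source through $(P,a)$. A denoiser that is optimal for the first pair outputs almost only zeros. It therefore has loss $1/4$ on the second pair, where copying the observation does better. This happens on an open set of channels.

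We use the two benchmarks of [15, 16]. The first is the Bayes loss
$$L^*(\mu,\theta)=E\Big[\min_{\hat x}E\big[\Lambda(X_0,\hat x)\mid Z_{-\infty}^{\infty}\big]\Big],$$
which bounds from below the expected loss of every denoiser. The second is the loss of the best sliding-window rule chosen with knowledge of the clean signal,
$$L_k^*(x^n,z^n)=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1n\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).$$

### 2-B. Derivation of the Denoiser

Let $\omega$ be a primitive $M$-th root of unity. For finitely supported $u\in\mathcal A^{\mathbb Z}$, put $\chi_u(x)=\omega^{\sum_tu_tx_t}$ and $\hat\mu(u)=E\chi_u(X)$. By (1),
$$E\chi_u(Z)=\hat\mu(u)\,b_\theta(\operatorname{supp}u),\qquad b_\theta(A):=E\prod_{t\in A}a_{S_t}\ge a_C^{|A|}. \tag{2}$$
Hence the $m$-letter channel matrix $\Pi_m(\theta)$ is invertible, with
$$\Pi_m(\theta)^{-1}(z,x)=M^{-m}\sum_{u\in\mathcal A^m}\frac{\chi_u(z\ominus x)}{b_\theta(\operatorname{supp}u)},\qquad\big|\Pi_m(\theta)^{-1}(z,x)\big|\le a_C^{-m}. \tag{3}$$
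For a family $Q=(Q_m)_{m\ge1}$ of row vectors indexed by $\mathcal A^m$, and a word $v$ of length $m$, define
$$F_v(Q,\theta)=\big[Q_m\Pi_m(\theta)^{-1}\big](v).$$
When $Q$ is the output law and $\theta$ is the true channel, $F_v$ is the source probability of $v$.

A forbidden word thus gives an equation for the channel in which the source does not appear. For instance, if a binary source never emits $11$, then
$$1-\frac{2E(-1)^{Z_1}}{b_\theta(\{1\})}+\frac{E(-1)^{Z_1+Z_2}}{b_\theta(\{1,2\})}=0 .$$
Each word containing $11$ gives a further equation. The denoiser searches for a word and a channel that satisfy all the resulting equations.

We first remove some degenerate channels from the search. For $B\subseteq[\ell]=\{1,\dots,\ell\}$, let
$$W_\theta(B)=\prod_{t=1}^{\ell}PD^{\mathbf 1_{\{t\in B\}}},$$
with the factors ordered from left to right. Call $\theta$ *$\ell$-regular* if:

1. the ratios $a_c/a_{c'}$, over ordered pairs $c\ne c'$, are distinct;
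2. $\pi W_\theta(B)$ is not a multiple of $\pi$ for any nonempty $B\subseteq[\ell]$.

Call $\theta$ *regular* if it is $\ell$-regular for all $\ell$. Since $\pi P=\pi$, an $\ell$-regular channel is also $\ell'$-regular for $\ell'<\ell$.

The $\ell$-regular channels form an open set of full measure. To see this, fix $P$ and a nonempty $B$. Proportionality of $\pi W_\theta(B)$ and $\pi$ is a polynomial condition on $a$. It fails at $a=(1,0,\dots,0)$, where $\pi W_\theta(B)$ is a positive multiple of $e_1^TP^j$ for some $j$. That vector is not proportional to $\pi=\pi P^j$, because $P$ is invertible.

A *hypothesis* is a pair $(K,w)$, where $w$ is a word and $K$ is a closed box with rational corners in some $\Theta_{\mathcal G}$, all of whose points are $|w|$-regular. Enumerate the hypotheses so that $(K,w')$ precedes $(K,w)$ whenever $|w'|<|w|$. With $\alpha=\min_Ka_C$, define for $\theta\in K$
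$$J_{K,w}(Q,\theta)=\sum_{m\ge1}\Big(\frac{\alpha^2}{2M}\Big)^m\sum_{v\in\mathcal A^m}e_v^2,\qquad e_v=\begin{cases}F_v(Q,\theta)&\text{if $v$ contains $w$},\\ \min\{F_v(Q,\theta),0\}&\text{otherwise.}\end{cases} \tag{4}$$
If $Q_m$ is nonnegative with total mass at most one, then by (3) the $m$-th term is at most $2^{-m}$.

The denoiser $\hat X^{n,k}$ has three steps.

- **Counts.** Compute $Q^{(n)}_m(v)=\frac1n|\{1\le i\le n-m+1:Z_i^{i+m-1}=v\}|$.
- **Channel estimation.** Among the first $n$ hypotheses, select the first with $\min_KJ_{K,w}(Q^{(n)},\cdot)\le n^{-1/2}$, and let $\hat\theta_n$ be a minimizer. If there is none, let $\hat\theta_n$ be a fixed default channel.
- **Denoising.** Apply the rule of [16] with channel $\hat\theta_n$. That is, for $y\in\mathcal A$ and $z\in\mathcal A^{2k+1}$, put
$$\hat q_\theta(y,z)=\sum_{v\in\mathcal A^{2k+1}:\,v_{k+1}=y}F_v(Q^{(n)},\theta)\,\Pi_{2k+1}(\theta)(v,z).$$
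For $k<i\le n-k$, output
$$\hat X_i=\arg\min_{\hat x}\sum_y\Lambda(y,\hat x)\,\hat q_{\hat\theta_n}(y,Z_{i-k}^{i+k}), \tag{5}$$
with ties broken in a fixed order. Copy the remaining $2k$ symbols from the observation.

### 2-C. Universal Asymptotic Optimality

Write $r_{n,k}=L_{\hat X^{n,k}}-L_k^*\ge0$ for the regret. Let $\mathcal X_n(w,d,\eta)$ be the set of sequences $x^n$ that do not contain $w$, and whose empirical distribution of pairs $(x_i,x_{i+d})$ is at total variation distance at least $\eta$ from uniform.

**Theorem 1.** *There is a sequence $k_n\to\infty$, with $k_n=o(\log n)$ and depending only on $M$ and $\Lambda$, such that the following hold for every model $\mathcal G$.*

1. *Stochastic Setting: For every stationary ergodic source $\mu$ satisfying Assumption 1, and almost every $\theta\in\Theta_{\mathcal G}$,*
$$\lim_{n\to\infty}EL_{\hat X^{n,k_n}}(X^n,Z^n)=L^*(\mu,\theta).$$
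2. *Rates: For the same $\mu$ and $\theta$, we have $\Pr(\hat\theta_n\in\Theta_{\mathcal G})\to1$ and*
$$\|\hat\theta_n-\theta\|=O_P(n^{-1/2}).$$
*Moreover, $r_{n,k}=O_P(n^{-1/2})$ for each fixed $k$, and $r_{n,k_n}=O_P(n^{-1/2+\delta})$ for each $\delta>0$.*
3. *Semi-Stochastic Setting: For every word $w$, every $d\ge1$ and every $\eta>0$,*
$$\sup_{x^n\in\mathcal X_n(w,d,\eta)}\int_{\Theta_{\mathcal G}}E_\theta\,r_{n,k_n}(x^n,Z^n)\,d\theta\longrightarrow0. \tag{6}$$

*Items 1 and 2 hold for every sequence $k_n\to\infty$ with $k_n=o(\log n)$.*

The estimation rate cannot be improved, even if the clean signal and the states are revealed. Indeed, the relative entropy between the laws of $(S^n,N^n)$ under nearby channels $\theta,\theta'$ is $O(n\|\theta-\theta'\|^2)$.

Two examples indicate the scope of the theorem.

**Example 1 (Channels).** For $M=C=2$, the model consists of the Gilbert–Elliott channels with crossover probabilities $0<\varepsilon_G<\varepsilon_B<1/2$ and positive switching probabilities satisfying $P_{GB}+P_{BG}<1$. All four parameters are learned. Reversibility is automatic whenever $\mathcal G$ is a tree, so birth–death models of slow fading are also included.

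**Example 2 (Sources).** A forbidden word of length one or two implies both parts of Assumption 1. Thus the theorem covers every ergodic source obeying a run-length constraint that excludes $11$, every ergodic Markov chain with a zero transition, and every ergodic text source in which some pair of characters never occurs. The source may have positive entropy and arbitrarily long memory.

The substance of Theorem 1 lies in the following result, which is proved in Appendix A.

**Theorem 2.** *Let $\mu$ be a stationary source, not necessarily ergodic, that satisfies Assumption 1. For every $\mathcal G$ and almost every $\theta\in\Theta_{\mathcal G}$, the output law $Q$ of $(\mu,\theta)$ has the following properties.*

1. *Suppose that a stationary source $\mu'$ with a forbidden word of length $\ell$, and an $\ell$-regular channel $\theta'\in\Theta$, have output law $Q$. Then $\theta'=\theta$ and $\mu'=\mu$.*
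2. *Let $w$ be a shortest forbidden word of $\mu$. The differentials at $\theta$ of the functions $F_v(Q,\cdot)$, as $v$ ranges over the words containing $w$, have no common nonzero null vector.*

*Proof of Theorem 1 assuming Theorem 2.* The state chain is irreducible and aperiodic. Covariances of bounded functions of disjoint noise windows therefore decay geometrically in the gap between the windows. Consequently, for any functions $|g_i|\le1$,
$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^{n-m+1}g_i(N_i^{i+m-1})\Big)\le\frac{\kappa_\theta\,m}{n}, \tag{7}$$
where $\kappa_\theta$ depends only on the true channel $\theta$.

Given $X^n$, the mean of $F_v(Q^{(n)},\theta)$ is the number of occurrences of $v$ in $X^n$, divided by $n$. So (3), (4) and (7) give
$$E\big[J_{K,w}(Q^{(n)},\theta)\mid X^n\big]\le\frac{2\kappa_\theta}{n}\qquad\text{if $\theta\in K$ and $X^n$ avoids $w$.} \tag{8}$$
This bound does not involve the dependence structure of the source.

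*Consistency.* Let $\mu$ satisfy Assumption 1, and let $\theta$ be regular and satisfy the conclusions of Theorem 2. Suppose the inputs $X^n$, random or not, avoid a fixed word $w_0$, and that their word frequencies converge in probability to $\mu$. Here $n$ may run along a subsequence.

By (7), $Q_m^{(n)}\to Q_m$ in probability for each $m$. Hence, for each hypothesis, $J_{K,w}(Q^{(n)},\cdot)$ converges in probability, uniformly on $K$, to the continuous function $J_{K,w}(Q,\cdot)$.

There is a hypothesis $(K_0,w_0)$ with $\theta\in K_0$. By (8), it passes the test with probability tending to one. We therefore need only consider the finitely many hypotheses up to it.

Suppose $J_{K,w}(Q,\theta')=0$ for some $\theta'\in K$. Then the numbers $F_v(Q,\theta')$ are nonnegative. By (3), they are consistent, shift invariant and of total mass one. They thus define a stationary source that forbids $w$ and has output law $Q$ through $\theta'$. By Theorem 2, $\theta'=\theta$ and $\mu$ forbids $w$.

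Call $(K,w)$ *true* if $\theta\in K$ and $\mu$ forbids $w$. For a hypothesis that is not true, the limiting criterion has a positive minimum, so the hypothesis fails with probability tending to one. For a true hypothesis, the limiting criterion vanishes only at $\theta$. It follows that $\Pr(\hat\theta_n\in\Theta_{\mathcal G})\to1$ and that $\hat\theta_n\to\theta$ in probability.

*Estimation rate.* Now let $X$ be ergodic with law $\mu$. The preceding argument applies, and by (8) each true hypothesis passes with probability tending to one. By the order of enumeration, the selected word is then a shortest forbidden word of $\mu$, with probability tending to one.

Fix one of the finitely many hypotheses $(K,w)$ that remain. By item 2 of Theorem 2, there is a finite vector $\Phi=(F_{v_1},\dots,F_{v_j})$, with each $v_i$ containing $w$, such that $\Phi(Q,\cdot)$ has injective differential at $\theta$. Near $\theta$, the maps $\Phi(Q^{(n)},\cdot)$ converge in probability to $\Phi(Q,\cdot)$ in the $C^1$ norm. Thus, outside an event of vanishing probability, whenever $(K,w)$ is selected,
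$$\|\hat\theta_n-\theta\|\le c_1\big\|\Phi(Q^{(n)},\hat\theta_n)-\Phi(Q^{(n)},\theta)\big\|\le c_2\,J_{K,w}(Q^{(n)},\theta)^{1/2}$$
for constants $c_1,c_2$. The second inequality holds because $\|\Phi\|^2$ is at most a constant times $J_{K,w}$, which $\hat\theta_n$ minimizes. By (8), the right side is $O_P(n^{-1/2})$.

*Regret.* Let $q(y,z)=\frac1n|\{k<i\le n-k:X_i=y,\ Z_{i-k}^{i+k}=z\}|$. Since (5) minimizes the loss computed from $\hat q_{\hat\theta_n}$,
$$r_{n,k}\le2\Lambda_{\max}\big(\|\hat q_{\hat\theta_n}-q\|_1+k/n\big). \tag{9}$$
Given $X^n$, the arrays $\hat q_\theta$ and $q$ have the same mean. Also, on a small closed ball around $\theta$, the entries of $\Pi_m$ and $\Pi_m^{-1}$ and their gradients are bounded exponentially in $m$. This follows from (3), by writing $b_\theta$ and $\Pi_m$ as sums over state paths. Together with (7), these facts give a constant $\Gamma=\Gamma(\theta)$ such that, for $\theta'$ in that ball,
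$$E\big[\|\hat q_\theta-q\|_1\mid X^n\big]\le\Gamma^{k+1}n^{-1/2},\qquad\|\hat q_{\theta'}-\hat q_\theta\|_1\le\Gamma^{k+1}\|\theta'-\theta\|. \tag{10}$$
Since $\Gamma^{k_n}=n^{o(1)}$, item 2 follows.

The regret is bounded, so $Er_{n,k_n}\to0$. Moreover,
$$EL_k^*(X^n,Z^n)\le E\Big[\min_{\hat x}E\big[\Lambda(X_0,\hat x)\mid Z_{-k}^k\big]\Big],$$
and the right side tends to $L^*(\mu,\theta)$ by martingale convergence. This proves item 1.

*Individual sequences.* We first prove (6) with a fixed $k$ in place of $k_n$. If it fails, there are sequences $x^n\in\mathcal X_n(w,d,\eta)$, along a subsequence, whose integrals stay bounded away from zero. Pass to a further subsequence on which all word frequencies converge. The limit is a stationary law satisfying Assumption 1. Consistency, (9) and (10) show that the integrand tends to zero for almost every $\theta$. Bounded convergence gives a contradiction.

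Finally, list all quadruples $(\mathcal G,w,d,\eta)$ with $\eta$ rational. Choose increasing integers $n_k\ge e^{k^2}$ such that, for $n\ge n_k$, the order-$k$ version of (6) is at most $1/k$ for each of the first $k$ quadruples. Then $k_n=\max\{k:n_k\le n\}$ satisfies item 3. $\square$

## 3. General State Processes

Reversibility and positivity of the spectrum can be exchanged for a stronger condition on the source. Let $\mathcal G$ now be a strongly connected directed graph on $C\ge2$ states. Let $\tilde\Theta_{\mathcal G}$ consist of the channels (1) for which $P$ is invertible, has positive diagonal, and has off-diagonal support $\mathcal G$. The coordinates are $a$ and the nonzero off-diagonal entries of $P$. For the complete graph, this includes almost every $C\times C$ stochastic matrix.

A source is *totally ergodic* if it is ergodic under every positive power of the shift. In particular, every mixing source is totally ergodic.

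**Theorem 3.** *Let $\mu$ be totally ergodic, with a forbidden word and a non-uniform one-letter distribution. Then Theorem 2 and items 1 and 2 of Theorem 1 hold with the families $\tilde\Theta_{\mathcal G}$ in place of $\Theta_{\mathcal G}$, both in the statements and in the definition of the denoiser.*

The proof is in Appendix B.

## 4. Conclusion

One unknown forbidden word can replace knowledge of a burst-noise channel. It determines the number of states, their dynamics and their error probabilities. The resulting denoiser attains the same limiting loss as one that knows both the source and the channel.

The results have limitations. The exceptional set of channels depends on the source, and we have not determined whether it can contain regular channels. We have not treated sources with pairwise independent uniform symbols, one-state channels, general asymmetric errors, or random fields. The constants, and the sequence $k_n$ in (6), are not explicit. The search over hypotheses establishes attainability and is not proposed as a practical algorithm. When a shortest forbidden word and the model are known, the search reduces to a finite-dimensional moment fit, which would be worth studying experimentally.

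## Appendix A. Proof of Theorem 2

A second explanation of the output yields linear relations whose coefficients are Fourier coefficients of the source. Suppose such relations hold for a non-null set of channels. We show that the matrix products of different channels can be varied independently, and that this forces a single relation with constant coefficients. We then rule that relation out.

Throughout, *non-null* means not contained in a set of measure zero, so no measurability is needed. Groups are complex algebraic groups, and their closures are Zariski closures. We write $\mathbb C[\epsilon]$ for the ring with $\epsilon^2=0$, and $\mathbf 1$ for the all-ones column vector. Three standard facts will be used; see [10, 14] and [11, Section 1.8] for the last two.

**Fact 1.** *A nonzero finite sum $\sum_ip_i(x)e^{\langle\beta_i,x\rangle}$ on $\mathbb R^N$, with polynomials $p_i$ and real vectors $\beta_i$, has $O(T^{N-1})$ zeros in $\{0,\dots,T\}^N$.*

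For $N=1$, Rolle's theorem bounds the number of zeros in terms of the number of summands and their degrees. The general case follows by induction. In particular, let $g$ be a real matrix with positive eigenvalues. A closed group containing a positive integer power of $g$ contains $g^x$ for all real $x$.

**Fact 2.**

- *The closure of a nonempty subsemigroup of $GL_N(\mathbb C)$ is a group. Images of closed subgroups under algebraic homomorphisms are closed.*
- *For $C\ge2$, the groups $PGL_C=PGL_C(\mathbb C)$ are simple, pairwise non-isomorphic, and have irreducible adjoint representations. Every algebraic automorphism of $PGL_C$ is inner or, for $C\ge3$ only, an outer automorphism $g\mapsto hg^{-T}h^{-1}$.*
- *Every algebraic homomorphic section of $PGL_C(\mathbb C[\epsilon])\to PGL_C$ is conjugate to the standard section by some $I+\epsilon Y$ (conjugacy of Levi subgroups).*

**Fact 3** (Goursat, Ribet). *Let $G_1,\dots,G_j$ be algebraic groups, each equal to its commutator subgroup. Let $H$ be a proper closed subgroup of their product that projects onto each factor. Then, for some $i\ne i'$, the image of $H$ in the product of a simple quotient of $G_i$ and a simple quotient of $G_{i'}$ is the graph of an algebraic isomorphism.*

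Indeed, if $H$ projected onto every pair of factors, iterated commutators would show that it contains each factor. Goursat's lemma applies to a pair onto which it does not project.

### A-1. The Group of a Channel

In this subsection all channels are 1-regular.

**Lemma 1.** *The closed group generated by $P$ and $D$ maps onto $PGL_C$.*

*Proof.* Its Lie algebra contains $\log D$, by Fact 1, and hence $Y=P^{-1}(\log D)P$. The Lie algebra is invariant under conjugation by $D$. This conjugation fixes diagonal matrices and multiplies the off-diagonal matrix units $E_{cc'}$ by the distinct numbers $a_c/a_{c'}\ne1$. So the Lie algebra contains $E_{cc'}$ whenever $c\ne c'$ and $Y_{cc'}\ne0$.

We claim that these pairs $(c,c')$ form a strongly connected directed graph. Otherwise $Y$ preserves a coordinate subspace $\mathbb C^I$, with $I$ nonempty and proper. Then $P\mathbb C^I$ is invariant under $\log D$, so it is a coordinate subspace of dimension $|I|$. But the supports of the columns of $P$ indexed by $I$ cover $I$, because the diagonal is positive. By irreducibility they also cover another state. This is a contradiction.

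Taking brackets now yields all of $\mathfrak{sl}_C$. $\square$

The *ray* of $\theta=(P,a)$ is the set of channels $(P,sa)$ with $s>0$. It is a null set. Call $\theta$ and $\theta'$ *linked* if an algebraic isomorphism $PGL_C\to PGL_{C'}$ carries $P$ to $P'$ and $D$ to $D'$.

**Lemma 2.** *Channels linked by an inner automorphism lie on the same ray. Consequently, the channels linked to a given channel lie on at most two rays.*

*Proof.* Suppose $P'=\kappa gPg^{-1}$ and $D'=sgDg^{-1}$ for scalars $\kappa,s$. Comparing ordered eigenvalues gives $s>0$ and $D'=sD$, so $g$ is diagonal. Taking absolute values of entries gives $P'=|\kappa|\,|g|P|g|^{-1}$. Thus $|g|^{-1}\mathbf 1$ is a positive eigenvector of $P$. By Perron–Frobenius it is constant and $|\kappa|=1$, so $P'=P$.

For the second assertion, two channels linked to $\theta$ by outer automorphisms are linked to each other by an inner one. $\square$

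**Lemma 3.** *Let $(\dot P,\dot D)$ be a tangent vector to $\Theta_{\mathcal G}$ at $\theta$ that is not tangent to the ray of $\theta$. Then the closed group generated by $P+\epsilon\dot P$ and $D+\epsilon\dot D$ maps onto $PGL_C(\mathbb C[\epsilon])$.*

*Proof.* Its image maps onto $PGL_C$ by Lemma 1. The kernel of $PGL_C(\mathbb C[\epsilon])\to PGL_C$ is the adjoint representation, and the image meets it in an invariant subspace. If this subspace is nonzero, we are done. Otherwise the image is a section, and Fact 2 gives
$$\dot P=[Y,P]+\beta_1P,\qquad\dot D=[Y,D]+\beta_2D$$
for a matrix $Y$ and scalars $\beta_1,\beta_2$.

The second equation forces $\dot D=\beta_2D$ and makes $Y$ diagonal. Since $\dot P\mathbf 1=0$, the first gives $Y\mathbf 1-PY\mathbf 1+\beta_1\mathbf 1=0$. Multiplying by $\pi$ shows that $\beta_1=0$. Then $Y\mathbf 1$ is constant, so $Y$ is scalar and $\dot P=0$. The vector is therefore tangent to the ray, contrary to assumption. $\square$

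### A-2. Eliminating the Source

Fix $\ell$. A *context* consists of an interval $[p,q]\supseteq[\ell]$ and a sequence $u$ with support $A\subseteq[p,q]\setminus[\ell]$, such that $\hat\mu(u)\ne0$. For invertible matrices $\mathbf P,\mathbf D$, the matrices of the context are
$$U=\prod_{t=p}^{0}\mathbf P\mathbf D^{\mathbf 1_{\{t\in A\}}},\qquad V=\prod_{t=\ell+1}^{q}\mathbf P\mathbf D^{\mathbf 1_{\{t\in A\}}}.$$
When $(\mathbf P,\mathbf D)=(P,D)$, the Markov property gives
$$b_\theta(A\cup B)=\pi\,U\,W_\theta(B)\,V\mathbf 1,\qquad B\subseteq[\ell]. \tag{11}$$

We shall take $\mathbf P,\mathbf D$ block diagonal. Each block is either the pair $(P,D)$ of a channel, or a pair $(P+\epsilon\dot P,D+\epsilon\dot D)$ written as real block-triangular matrices of size $2C$. In both cases $\mathbf P$ and all $\mathbf D\mathbf P^d$, $d\ge0$, have positive eigenvalues, because $P$ and $D$ are positive definite and self-adjoint on $\ell^2(\pi)$.

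**Lemma 4.** *Let $H$ be the closed group generated by such $\mathbf P$ and $\mathbf D$. A polynomial $f(U,V)$ that vanishes on the matrices of every context vanishes on $H\times H$.*

*Proof.* By Assumption 1(b), some $u_0$ with support $\{0\}$ or $\{0,d\}$ has $\hat\mu(u_0)\ne0$. Put $\mathbf D_*=\mathbf D$ in the first case and $\mathbf D_*=\mathbf D\mathbf P^d\mathbf D$ in the second. Let $\xi_t$ be $\chi_{u_0}$ evaluated at the source shifted by $t$.

Fix positive even integers $j,j'$, and let $m=j+j'$. By Jensen's inequality,
$$E\Big|\frac1T\sum_{t=1}^T\xi_t\Big|^m\ge|\hat\mu(u_0)|^m>0.$$
Expand the left side as an average over $m$-tuples of positions. Each term has modulus at most one, so the fraction of nonzero terms is bounded below as $T\to\infty$. This remains true after discarding the tuples with two positions within $\delta T$ of each other, for a sufficiently small fixed $\delta>0$.

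Each remaining term equals $\hat\mu(u)$, where $u$ is a sum of $m$ separated translates of $\pm u_0$. Sorting the positions and factoring out translation leaves at least a constant times $T^{m-1}$ distinct vectors of gaps.

For each of these, place the window $[\ell]$ between the $j$-th and $(j+1)$-th translates, and choose the two endpoints $p,q$. There are at least a constant times $T^3$ ways of doing so with all the exponents below at most $T$. We obtain contexts with
$$U=\mathbf P^{x_0}\mathbf D_*\mathbf P^{x_1}\cdots\mathbf D_*\mathbf P^{x_j},\qquad V=\mathbf P^{y_0}\mathbf D_*\mathbf P^{y_1}\cdots\mathbf D_*\mathbf P^{y_{j'}} \tag{12}$$
for at least a constant times $T^{m+2}$ exponent vectors in $\{0,\dots,T\}^{m+2}$. By Fact 1, $f$ vanishes on (12) for all real exponents.

Thus $f$ vanishes on $\Sigma\times\Sigma$, where $\Sigma$ is the semigroup of such products with a positive even number of factors $\mathbf D_*$. Its closure $\overline\Sigma$ is a group, and $f$ vanishes on $\overline\Sigma\times\overline\Sigma$. Since $\mathbf P\Sigma\subseteq\Sigma$, this group contains $\mathbf P$. It also contains $\mathbf D^2$ or $(\mathbf D\mathbf P^d)^4$, and hence $\mathbf D$, by Fact 1. $\square$

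Now let $\Omega\subseteq\Theta_{\mathcal G}$ be a non-null set of regular channels. Suppose that each $\theta\in\Omega$ is assigned one of the following:

- (i) the block of $\theta$;
- (ii) the blocks of $\theta$ and of a 1-regular channel $\theta'$ off its ray;
- (iii) a block at $\theta$ as in Lemma 3.

The channels appearing in these blocks are said to be *attached* to $\theta$. Let $H_\theta$ be the closed group generated by the assigned block-diagonal pair, and let $G_\theta$ be its image modulo scalars in each block.

By Lemmas 1–3 and Fact 3, $G_\theta$ is $PGL_C$ in case (i) and $PGL_C(\mathbb C[\epsilon])$ in case (iii). In case (ii) it is either $PGL_C\times PGL_{C'}$ or the graph of an outer automorphism. Each of these groups equals its commutator subgroup. Its simple quotients are the projections onto the groups $PGL$ of the attached channels.

Suppose also that each $\theta$ is assigned a polynomial map $R_\theta(U,V)=(R_{\theta,B}(U,V))_{B\subseteq[\ell]}$. We require that multiplying a block of $U$ or $V$ by an invertible scalar multiplies $R_\theta$ by a nonzero number. Let $\mathcal E_\theta$ be the linear span of $R_\theta(H_\theta\times H_\theta)$.

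**Lemma 5.** *Assume the following.*

1. *For each $\theta\in\Omega$, only a null set of $\tilde\theta\in\Omega$ have an attached channel linked to a channel attached to $\theta$.*
2. *Each context has a vector $\gamma=(\gamma_B)$, independent of $\theta$, such that $\sum_B\gamma_BR_{\theta,B}(U,V)=0$ at the matrices of that context, for all $\theta\in\Omega$.*

*Then the vector $\gamma$ of some single context annihilates $\mathcal E_\theta$ for a non-null set of $\theta$.*

*Proof.* Replace $\Omega$ by a non-null subset for which the dimension of $\mathcal E=\sum_{\theta\in\Omega}\mathcal E_\theta$ is smallest. Deleting a null set from $\Omega$ then leaves $\mathcal E$ unchanged.

By the first hypothesis, we can successively choose $\theta_1,\dots,\theta_j$, and one value of each $R_{\theta_i}$, with two properties. The values form a basis of $\mathcal E$, and no channel attached to $\theta_i$ is linked to one attached to $\theta_{i'}$ for $i\ne i'$.

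Combine all their blocks into $\mathbf P,\mathbf D$, and let $H$ be the closed group these generate. By Fact 3, $H$ maps onto $G_{\theta_1}\times\dots\times G_{\theta_j}$. Hence the vectors $R_{\theta_1},\dots,R_{\theta_j}$ are linearly independent at some point of $H\times H$.

Apply Lemma 4 to a minor that is nonzero at that point. The same vectors are then independent at the matrices of some context, where they must span $\mathcal E$. The vector $\gamma$ of this context therefore annihilates $\mathcal E$. (If $\mathcal E=0$, any context will do.) $\square$

### A-3. Proof of Item 1

For a word $w'$ of length $\ell$ and a context $u$ with support $A$, define
$$\gamma_B=\sum_{v:\ \operatorname{supp}v=B}\overline{\chi_v(w')}\,\hat\mu(u+v),\qquad B\subseteq[\ell]. \tag{13}$$
These coefficients do not depend on any channel, and $\gamma_\varnothing=\hat\mu(u)\ne0$.

Suppose $(\mu',\theta')$ has the same output law as $(\mu,\theta)$, and that $\mu'$ forbids $w'$. Then $\chi_u(X)\mathbf 1_{\{X_1^\ell=w'\}}$ has mean zero under $\mu'$. Expanding the indicator in characters and using (2) gives
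$$\sum_{B\subseteq[\ell]}\gamma_B\,\frac{b_\theta(A\cup B)}{b_{\theta'}(A\cup B)}=0. \tag{14}$$

First consider a competitor $\theta'=(P,sa)$ on the ray of $\theta$. Then $\hat\mu'(u)=s^{-|\operatorname{supp}u|}\hat\mu(u)$ for all $u$. If $s>1$, then $\mu'$ is obtained from $\mu$ through a memoryless channel with positive entries, so it has no forbidden word. If $s<1$, the same applies with $\mu$ and $\mu'$ exchanged. Hence $s=1$ and $\mu'=\mu$.

It remains to show that the set $\Omega$ of regular $\theta$ having a competitor off their ray is null. Suppose it is not. There are countably many words, so we may assume that the competitors all forbid the same word $w'$, of length $\ell$. Choose one $\ell$-regular competitor $\theta'(\theta)$ for each $\theta\in\Omega$. There are two cases.

*Case 1: for each ray, the set of $\theta$ with $\theta'(\theta)$ on that ray is null.*

Assign to $\theta$ the blocks of $\theta$ and $\theta'$. With primes marking the second block, put
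$$b_B=\pi UW_\theta(B)V\mathbf 1,\qquad b'_B=\pi'U'W_{\theta'}(B)V'\mathbf 1,\qquad R_{\theta,B}=b_B\prod_{\tilde B\ne B}b'_{\tilde B}.$$
The first hypothesis of Lemma 5 follows from Lemma 2 and the case assumption. The second follows from (11) and (14), after clearing denominators. So some $\gamma$ with $\gamma_\varnothing\ne0$ annihilates $\mathcal E_\theta$ for some $\theta\in\Omega$. We obtain a contradiction by finding a vector in $\mathcal E_\theta$ whose only nonzero coordinate is the one indexed by $\varnothing$.

Take $U$ and $U'$ to be identity matrices, and write $r=V\mathbf 1$ and $r'=V'\mathbf 1$. It suffices to evaluate $R_\theta$ at a pair satisfying
$$\pi r\ne0,\qquad\pi'r'=0,\qquad\pi'W_{\theta'}(B)r'\ne0\quad\text{for all }B\ne\varnothing. \tag{15}$$
By $\ell$-regularity of $\theta'$, the last condition removes only finitely many proper subspaces from the hyperplane $\pi'r'=0$. If $G_\theta=PGL_C\times PGL_{C'}$, all pairs of nonzero vectors $(r,r')$ occur up to scalars, so (15) can be met.

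Otherwise $C=C'\ge3$, and $V'=hV^{-T}h^{-1}$ up to a scalar. Put $y=h^{-1}r'$. As $V$ ranges over $GL_C$, the pair $(r,y)=(V\mathbf 1,V^{-T}h^{-1}\mathbf 1)$ ranges over all pairs of nonzero vectors with one fixed value of $y^Tr$. Whether or not this value is zero, rescaling and taking limits yields every pair with $y^Tr=0$. Since $R_\theta$ is polynomial, its values at these pairs lie in $\mathcal E_\theta$.

The hyperplane $\pi'r'=0$ has dimension at least two. We can therefore choose $r'$ as in (15) with $y^T$ not proportional to $\pi$. We then choose $r$ with $y^Tr=0$ and $\pi r\ne0$. So (15) can again be met, and Case 1 is impossible.

*Case 2: a non-null set of $\theta$ have $\theta'(\theta)$ on a single ray.*

Restrict $\Omega$ to this set, and fix $\theta_0=(P_0,a^0)$ on the ray. Write $\theta'(\theta)=(P_0,a^0/s)$ with $s=s(\theta)>0$. Then (14) becomes
$$\sum_B\frac{\gamma_B}{b_{\theta_0}(A\cup B)}\;s^{|B|}\,b_\theta(A\cup B)=0.$$
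Assign to $\theta$ only its own block, and take $R_{\theta,B}=s^{|B|}\pi UW_\theta(B)V\mathbf 1$. The coefficients $\gamma_B/b_{\theta_0}(A\cup B)$ do not depend on $\theta$, so Lemmas 2 and 5 apply. They give constants $\tilde\gamma_B$, with $\tilde\gamma_\varnothing\ne0$, that annihilate $\mathcal E_\theta$ for a non-null set of $\theta$.

By Lemma 1, $\pi U$ and $V\mathbf 1$ are arbitrary nonzero vectors, up to scalars. So on this non-null set we have the matrix identity $\Psi(P,s(\theta)a)=0$, where
$$\Psi(S,a)=\sum_B\tilde\gamma_B\prod_{t=1}^{\ell}S\,\operatorname{diag}(a)^{\mathbf 1_{\{t\in B\}}}. \tag{16}$$

Regard $\Psi$ as a polynomial on $\mathcal S\times\mathbb R^C$, where $\mathcal S$ is the linear space of symmetric matrices supported on the diagonal and the edges of $\mathcal G$. We claim that its entries have no nonconstant common factor over $\mathbb C$.

Let $f$ be a common factor. The entries are homogeneous in $S$ and are not all zero, so $f$ is homogeneous in $S$. Since $\Psi(S,0)=\tilde\gamma_\varnothing S^\ell$, the restriction of $f(S,0)$ to diagonal $S$ divides both $S_{11}^\ell$ and $S_{22}^\ell$. It is therefore a nonzero constant. Hence $f$ has degree zero in $S$, and depends only on $a$.

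Now set $S=I$. Then $f$ divides both $\varphi(a_1)$ and $\varphi(a_2)$, where $\varphi(x)=\sum_B\tilde\gamma_Bx^{|B|}$ is a nonzero polynomial. So $f$ is constant, as claimed.

It follows that the zero set of $\Psi$ has codimension at least two. The set
$$\mathcal N=\{(S,a):\Psi(S,sa)=0\text{ for some }s>0\}$$
thus has codimension at least one, and is null.

Let $\Delta=\operatorname{diag}(\sqrt{\pi_c})$. The map $(\kappa,\theta)\mapsto(\kappa\Delta P\Delta^{-1},a)$ is a diffeomorphism of $(0,\infty)\times\Theta_{\mathcal G}$ onto an open subset of $\mathcal S\times\mathbb R^C$. Its inverse is obtained from the Perron eigenvalue and eigenvector. Moreover,
$$\Psi(\kappa\Delta P\Delta^{-1},sa)=\kappa^\ell\Delta\Psi(P,sa)\Delta^{-1}.$$
Pulling back $\mathcal N$ and applying Fubini's theorem shows that only a null set of $\theta$ satisfy $\Psi(P,sa)=0$ for some $s>0$. This contradiction disposes of Case 2 and proves item 1. $\square$

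### A-4. Proof of Item 2

Fix a shortest forbidden word $w$ of $\mu$, of length $\ell$. Along the ray of $\theta$,
$$F_w\big(Q,(P,a/s)\big)=\sum_{v\in\mathcal A^\ell}\mu(v)\prod_{t=1}^{\ell}\Big(s\mathbf 1_{\{v_t=w_t\}}+\frac{1-s}{M}\Big).$$
The derivative at $s=1$ is $-1/M$ times the total probability of the words at Hamming distance one from $w$. This probability is positive, because the prefix of $w$ of length $\ell-1$ is not forbidden. So no nonzero vector tangent to the ray is a common null vector.

Suppose that every $\theta$ in a non-null set $\Omega$ of regular channels has a common null vector $(\dot P,\dot D)$ that is not tangent to its ray. Define $\gamma$ by (13) with $w'=w$. Since $\mu$ forbids $w$, every context satisfies
$$\sum_B\gamma_B=0. \tag{17}$$
As a function of $\theta'$, the left side of (14) is a linear combination of the $F_v(Q,\theta')$ with $v$ containing $w$. Its derivative at $\theta'=\theta$ in the chosen direction therefore vanishes. Using dots for this derivative, we get
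$$\sum_B\gamma_B\,\frac{\dot b_\theta(A\cup B)}{b_\theta(A\cup B)}=0. \tag{18}$$

Assign to $\theta$ the block of Lemma 3. For matrices $U,V$ over $\mathbb C[\epsilon]$, define $b_B$ and $\dot b_B$ by
$$b_B+\epsilon\dot b_B=(\pi+\epsilon\dot\pi)\,U\,\big(W_\theta(B)+\epsilon\dot W_\theta(B)\big)\,V\mathbf 1 .$$
At the matrices of a context, these are $b_\theta(A\cup B)$ and its derivative. Put $R_{\theta,\varnothing}=0$, and
$$R_{\theta,B}=\big(\dot b_Bb_\varnothing-\dot b_\varnothing b_B\big)\prod_{\tilde B\ne B,\varnothing}b_{\tilde B}\qquad(B\ne\varnothing).$$
Multiplying $U$ or $V$ by a unit of $\mathbb C[\epsilon]$ only rescales $R_\theta$. By Lemma 2, (17) and (18), the hypotheses of Lemma 5 hold. So the vector $\gamma$ of some context annihilates $\mathcal E_\theta$ for some $\theta\in\Omega$.

By Lemma 3 we may take $U=I$ and $V\mathbf 1=r+\epsilon\dot r$, with any $r\ne0$ and any $\dot r$. By regularity, we can choose $r$ so that $b_\varnothing=0$ and all other $b_B$ are nonzero. We then choose $\dot r$ so that $\dot b_\varnothing=\dot\pi r+\pi\dot r\ne0$.

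All the coordinates $R_{\theta,B}$ with $B\ne\varnothing$ are now equal and nonzero. Hence $\sum_{B\ne\varnothing}\gamma_B=0$. With (17), this gives $\gamma_\varnothing=0$, a contradiction. There are finitely many shortest forbidden words, so item 2 follows. $\square$

## Appendix B. Proof of Theorem 3

Most of the preceding arguments use only that $P$ is irreducible and invertible, with positive diagonal. Reversibility and positivity of the spectrum enter in two places, and we replace both.

*Lemma 4.* Choose $u_0$ supported at one site, with $\hat\mu(u_0)\ne0$, and let $u_0^{(t)}$ be its translate by $t$. Suppose $\hat\mu(u)\ne0$. By total ergodicity, the averages of $\hat\mu(u+u_0^{(t)})$ along any arithmetic progression converge to $\hat\mu(u)\hat\mu(u_0)\ne0$. So the set of $t$ with $\hat\mu(u+u_0^{(t)})\ne0$ meets every arithmetic progression infinitely often.

Build contexts from left to right by appending translates of $u_0$. Their matrices have the form (12), with $\mathbf D_*=\mathbf D$ and any $j,j'\ge1$. Given the earlier exponents, each exponent can be chosen from a set that meets every arithmetic progression infinitely often.

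As a function of one exponent, $f(U,V)$ is a linear recurrence sequence with nonzero characteristic roots. The Skolem–Mahler–Lech theorem states that the zero set of such a complex sequence is the union of a finite set and finitely many arithmetic progressions. A zero set that meets every progression infinitely often thus contains all large integers. The sequence then vanishes on all of $\mathbb Z$.

Apply this to the exponents from last to first. It shows that $f$ vanishes on (12) for all integer exponents. These products form a semigroup whose closure is a group containing $\mathbf P$ and $\mathbf D$. So the conclusion of Lemma 4 holds.

*The change of variables in Case 2.* Let $\mathcal S$ be the space of all real matrices supported on the diagonal and the arcs of $\mathcal G$. The proof that the entries of (16) have no common factor is unchanged, so $\mathcal N$ is again null.

Let $\Delta$ now range over the positive diagonal matrices with $\Delta_{11}=1$. By Perron–Frobenius, the map $(\kappa,\Delta,\theta)\mapsto(\kappa\Delta P\Delta^{-1},a)$ is a diffeomorphism onto an open subset of $\mathcal S\times\mathbb R^C$. Fubini's theorem gives the same contradiction as before.

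Theorem 2 therefore holds for the families $\tilde\Theta_{\mathcal G}$. Items 1 and 2 of Theorem 1 follow from it by the proof in Subsection 2-C. $\square$

## References

[1] H. Ahn and T. Moon, *Iterative channel estimation for discrete denoising under channel uncertainty*, Proc. 36th Conf. on Uncertainty in Artificial Intelligence, PMLR 124(2020), pp. 91–100.

[2] A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Ann. Statist., 22(1994), pp. 106–117.

[3] Y. Ephraim and N. Merhav, *Hidden Markov processes*, IEEE Trans. Inform. Theory, 48(2002), pp. 1518–1569.

[4] M. Frey, J. H. Manton, and J. Zhu, *Universal denoising without channel knowledge*, arXiv:2607.28948, 2026.

[5] F. Gamboa and E. Gassiat, *Blind deconvolution of discrete linear systems*, Ann. Statist., 24(1996), pp. 1964–1981.

[6] E. Gassiat, S. Le Corff, and L. Lehéricy, *Deconvolution with unknown noise distribution is possible for multivariate signals*, Ann. Statist., 50(2022), pp. 303–323.

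[7] G. Gemelos, S. Sigurjónsson, and T. Weissman, *Universal minimax discrete denoising under channel uncertainty*, IEEE Trans. Inform. Theory, 52(2006), pp. 3476–3497.

[8] G. Gemelos, S. Sigurjónsson, and T. Weissman, *Algorithms for discrete denoising under channel uncertainty*, IEEE Trans. Signal Process., 54(2006), pp. 2263–2276.

[9] C. D. Giurcăneanu and B. Yu, *Efficient algorithms for discrete universal denoising for channels with memory*, Proc. IEEE Int. Symp. Inform. Theory, Adelaide, 2005.

[10] G. Hochschild, *Basic Theory of Algebraic Groups and Lie Algebras*, Springer, 1981.

[11] N. M. Katz, *Exponential Sums and Differential Equations*, Princeton University Press, 1990.

[12] T. Moon and T. Weissman, *Universal filtering via hidden Markov modeling*, IEEE Trans. Inform. Theory, 54(2008), pp. 692–708.

[13] J. Nötzel and A. Winter, *Information theoretic principles of universal discrete denoising*, arXiv:1705.08394, 2017.

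[14] A. L. Onishchik and E. B. Vinberg, *Lie Groups and Algebraic Groups*, Springer, 1990.

[15] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger, *Universal discrete denoising: Known channel*, IEEE Trans. Inform. Theory, 51(2005), pp. 5–28.

[16] R. Zhang and T. Weissman, *Discrete denoising for channels with memory*, Commun. Inf. Syst., 5(2005), pp. 257–288.
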